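\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Linear Width Barrier for He's Initialization\\ in Deep ReLU Networks with One Wide Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

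\maketitle

\begin{abstract}
Take a ReLU network of any fixed depth whose last hidden layer is wide and whose other layers are narrow, and train all of it by gradient flow from He's initialization on $N$ samples.
We prove that linear convergence at the rate given by the neural tangent kernel requires $(1-o(1))N$ neurons, even if the number of parameters is polynomially larger than $N$.
Near minimal over-parameterization, with random $\pm1$ labels, the kernel is well conditioned at initialization and degenerates during training.
The bounds on the training dynamics hold for every set of bounded inputs.
\end{abstract}

\section{Introduction}
We study a ReLU network of depth $L\geq2$ with widths $n_0=\dots=n_{L-2}=m$, $n_{L-1}=n$ and $n_L=1$, where $m$ is much smaller than $n$.
Its layers are
\begin{align}
    f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^Tf_{L-1}(x),
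\end{align}
with $W_l\in\RR^{n_{l-1}\times n_l}$ and $\sigma(u)=\max(0,u)$.
It has about $n$ neurons and about $nm$ parameters $\theta=(W_1,\dots,W_L)$.
He's initialization $\theta_0$ \cite{He} draws the entries of $W_l$ independently from $\cN(0,2/n_{l-1})$.
Nguyen \cite{NguyenInit} proved that this choice keeps the variance of the neurons essentially constant across layers.
The purpose of that property is to make the network easy to train, and we ask how wide the network must be for this to follow.

Given inputs $x_1,\dots,x_N\in\RR^m$ and labels $y\in\RR^N$, put
\begin{align}
    f(\theta)=(f_L(x_j))_{j=1}^N,\qquad
    \Phi(\theta)=\frac12\norm{f(\theta)-y}^2,\qquad
    K(\theta)=\frac{\partial f}{\partial\theta}\left(\frac{\partial f}{\partial\theta}\right)^{T}.
\end{align}
The matrix $K$ is the neural tangent kernel \cite{Jacot}, and $\lambda(\theta)$ denotes its smallest eigenvalue.
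Derivatives are those computed by backpropagation, and each occurrence of $\sigma'(0)$ may be any number in $[0,1]$.
A \emph{gradient flow} is an absolutely continuous path $\theta_t$, started at $\theta_0$, such that $-\dot\theta_t$ is for almost every $t$ a convex combination of such gradients of $\Phi$.
An absolutely continuous function has zero derivative almost everywhere on its zero set.
So the chain rule is valid along every gradient flow (see \cite{BoltePauwels}), and
\begin{align}\label{eq:energy}
    \frac{d}{dt}\Phi(\theta_t)=-\|\dot\theta_t\|^2\quad\text{for almost every }t.
\end{align}

The convergence theory of wide networks \cite{Du,AllenZhu,Oymak,NguyenLinear} aims at two properties, for all bounded labels:
\begin{enumerate}
    \item The kernel remains well conditioned:
    \begin{align}\label{eq:P1}
        \lambda(\theta_t)\geq c\,\lambda(\theta_0),\quad\forall\,t\geq0.
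    \end{align}
    \item The loss decays at the rate which the initial kernel predicts:
    \begin{align}\label{eq:P2}
        \Phi(\theta_t)\leq e^{-c\lambda(\theta_0)t}\,\Phi(\theta_0),\quad\forall\,t\geq0.
    \end{align}
\end{enumerate}
For deep ReLU networks with a wide last hidden layer, linear convergence is proved in \cite{NguyenLinear} for $n$ of order $N$, $N^2$ or $N^3$, depending on the initialization and the depth.
The two-layer results of Razborov \cite{Razborov} also need $n\geq N$.
At initialization much less is enough.
There, a lower bound on $\lambda(\theta_0)$ needs only $N\operatorname{polylog}N$ \emph{parameters}, as shown by Montanari and Zhong \cite{MontanariZhong} for two layers, and by Bombari, Amani and Mondelli \cite{Bombari} for deep, roughly pyramidal networks with smooth activations.
This suggests that parameters rather than neurons should be counted for training too; see \cite{Oymak,Bombari,Razborov}.
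Convergence at that size is proved in \cite{Bombari}, but from an initialization which duplicates the last hidden layer, so that the output starts at zero, and which inflates the output weights.

We show that under He's initialization one has to count neurons.
He's scaling makes the initial output a random function of order one, and the flow begins by erasing it.
When $n<N$ this can only be done by suppressing almost every neuron which could contribute to $\lambda$.
It is known that a nonzero initial output can obstruct lazy training when the output scale tends to infinity \cite{Chizat}.
We are not aware of an earlier proof that \eqref{eq:P1} or \eqref{eq:P2} fails just below linear width at a standard initialization.

\section{Main Results}
Throughout, $L\geq2$ and $\alpha\in(0,1/20)$ are fixed, $\gamma=10^{-4}$, and $N\to\infty$.
Constants $c,C>0$ depend only on $L$ and $\alpha$.
``With high probability'' means with probability $1-o(1)$, uniformly in the remaining parameters.
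The norm $\norm{\cdot}$ is Euclidean for vectors, including $\theta$, and is the operator norm for matrices.
No exponent has been optimized.

\begin{theorem}\label{thm:main}
    Let $m\leq N^{1/20}$ and $N/m\leq n\leq(1-\alpha)N$.
    Let $x_1,\dots,x_N$ be arbitrary vectors with $\norm{x_j}\leq2\sqrt m$, and let $\xi\in\{\pm1\}^N$ be uniform and independent of $\theta_0$.
    \begin{enumerate}
        \item Suppose that $m\leq N^\gamma$. Fix $T\in[1,N^\gamma]$ and let $y=\xi/\sqrt{NT}$.
        With high probability, every gradient flow satisfies
        \begin{align}
            \Phi(\theta_T)\geq\frac{\alpha}{32\,T}.
        \end{align}
        \item Suppose that $m\geq N^\alpha$ and $nm\leq Nm^\gamma$, and let $y=\xi$.
        With high probability, every gradient flow reaches a time $t\leq m/N$ at which
        \begin{align}
            \lambda(\theta_t)\leq9\,m^{0.99}\qquad\text{and}\qquad\Phi(\theta_t)\geq(1-o(1))\,\frac N2 .
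        \end{align}
    \end{enumerate}
\end{theorem}

The next proposition shows that neither conclusion is due to a poor initial kernel, and that the bound on $n$ is nearly optimal.
It is proved at the end by standard methods.

\begin{proposition}\label{prop:gauss}
    Let $\log^4N\leq m\leq N^{1/20}$ and let $x_j\sim\cN(0,I_m)$ be independent. With high probability:
    \begin{enumerate}
        \item If $nm\geq N\log^2N$, then $\lambda(\theta_0)\geq m/\log N$.
        \item If $n\geq Nm^4$, then $\Phi(\theta_t)\leq e^{-Nt}\Phi(\theta_0)$ for all $y\in[-1,1]^N$, all gradient flows and all $t$.
    \end{enumerate}
\end{proposition}

For example, take Gaussian inputs, $n=\lfloor(1-\alpha)N\rfloor$ and $m=T=\lfloor N^\gamma\rfloor$.
The network has about $N^{1+\gamma}$ parameters, and \eqref{eq:P2} predicts a loss below $e^{-T}$ at time $T$.
The true loss is at least of order $1/T$.
For polylogarithmic $m$, the change from this behavior to fast linear convergence occurs between $n=(1-\alpha)N$ and $n=N\operatorname{polylog}N$.
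Part 2 of Theorem \ref{thm:main} covers the case of $N\operatorname{polylog}N$ parameters, and shows that \eqref{eq:P1} fails there by a polynomial factor before any progress is made on the labels.

Theorem \ref{thm:main} has three limitations.
It does not exclude that the flow eventually converges.
It does not cover networks in which all layers have width about $\sqrt N$.
Finally, the labels in part 1 are small; by homogeneity, this is the same up to a change of time as $\pm1$ labels on inputs of large norm.

\medskip
We turn to the proof, starting with three lemmas. The first is due to Maurey \cite{Pisier}.

\begin{lemma}\label{lem:maurey}
    If $u_1,\dots,u_n\in\RR^N$ and $k\geq1$, then $\sum_ru_r$ is within $k^{-1/2}\sum_r\norm{u_r}$ of the span of at most $k$ of the $u_r$.
\end{lemma}
\begin{proof}
    Let $M=\sum_r\norm{u_r}$, and let $Y=Mu_r/\norm{u_r}$ with probability $\norm{u_r}/M$.
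    The average of $k$ independent copies of $Y$ has mean $\sum_ru_r$ and mean squared error at most $M^2/k$.
\end{proof}

The second lemma bounds the coefficients of a small linear combination of independent vectors.
It assumes very little about their law, yet its failure probability is small enough for a large union bound.
The decoupling step follows Bourgain and Tzafriri \cite{BT}.

\begin{lemma}\label{lem:coef}
    Let $N^{0.9}\leq p\leq N$. Let $X_1,\dots,X_p\in\RR^N$ be i.i.d., with $\norm{X_r}\leq\log N$ and $\E X_rX_r^T\preceq\frac{4}{\alpha N}I$.
    For large $N$, with probability at least $1-\exp(-N^{1/4})$, all $a\in\RR^p$ satisfy
    \begin{align}
        \sum_r|a_r|\norm{X_r}^2\leq C\log N\left(\sqrt p\,\Big\|\sum_ra_rX_r\Big\|+\frac{p}{\sqrt N}\norm{a}\right).
    \end{align}
\end{lemma}
\begin{proof}
    Write $\ell=\log N$, $\mu=4/(\alpha N)$ and $Xu=\sum_ru_rX_r$.
    For $I\subseteq[p]$, let $\Pi_I$ be the orthogonal projection onto $\Span\{X_s:s\notin I\}$, and let
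    \begin{align*}
        Z_I=\sup_{\norm{e}\leq1}\sum_{r\in I}|\inner{\Pi_Ie,X_r}|.
    \end{align*}
    Fix $I$ and condition on $(X_s)_{s\notin I}$.
    The summands are independent, lie in $[0,\ell]$, and have second moment at most $\mu$.
    Let $Z_I'$ be the same supremum with centered summands, so that $Z_I\leq Z_I'+p\sqrt\mu$.
    With independent random signs $\varsigma_r$, symmetrization and contraction \cite[Chapter 11]{BLM} give
    \begin{align*}
        \E Z_I'\leq2\,\E\Big\|\sum_{r\in I}\varsigma_r\Pi_IX_r\Big\|\leq2\sqrt{p\mu\tr\Pi_I}\leq2p\sqrt\mu .
    \end{align*}
    Talagrand's inequality in Bousquet's form \cite[Theorem 12.5]{BLM} states that
    $Z_I'\leq2\E Z_I'+C(\sqrt{zp\mu}+\ell z)$ with probability at least $1-e^{-z}$.
    Take $z=N^{1/3}$. Since $p/\sqrt N\geq N^{0.4}$, we get $Z_I\leq Cp/\sqrt N$ with probability at least $1-\exp(-N^{1/3})$.

    By Markov's inequality, with probability at least $1-\exp(-N^{1/4})$ this bound holds for all but a fraction $N^{-3}$ of the sets $I$.
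    As $Z_I\leq p\ell$ always, we then have $\E_IZ_I^2\leq Cp^2/N$, where $\E_I$ averages over a uniform $I$.
    On this event, for all $u\in\RR^p$ and $v\in[-1,1]^p$,
    \begin{align}\label{eq:offdiag}
        \Big|\sum_{r\neq s}v_ru_s\inner{X_r,X_s}\Big|
        &=4\,\Big|\E_I\Big\langle\sum_{r\in I}v_rX_r,\sum_{s\notin I}u_sX_s\Big\rangle\Big|\notag\\
        &\leq4\,\E_I\Big[Z_I\Big\|\sum_{s\notin I}u_sX_s\Big\|\Big]
        \leq\frac{Cp}{\sqrt N}\big(\norm{Xu}+\ell\norm{u}\big).
    \end{align}
    The last step uses Cauchy--Schwarz and
    $4\,\E_I\|\sum_{s\notin I}u_sX_s\|^2=\norm{Xu}^2+\sum_su_s^2\norm{X_s}^2$.

    Let $v_r=\operatorname{sign}(a_r)$. Taking $u=v$ in \eqref{eq:offdiag} gives
    $\norm{Xv}^2\leq p\ell^2+C\sqrt p\,(\norm{Xv}+\ell\sqrt p)$, hence $\norm{Xv}\leq C\ell\sqrt p$.
    To finish, write $\sum_r|a_r|\norm{X_r}^2=\inner{Xv,Xa}-\sum_{r\neq s}v_ra_s\inner{X_r,X_s}$ and take $u=a$.
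\end{proof}

The third lemma concerns a single neuron. Given $h_1,\dots,h_N\in\RR^m$ with $\norm{h_j}\leq1$, define
\begin{align}\label{eq:phi}
    \phi(w)=\frac1{\sqrt N}\big(\sigma(\inner{w,h_j})\big)_{j=1}^N\in\RR^N,\qquad
    J(w)=\frac1{\sqrt N}\big(\ind\{\inner{w,h_j}>0\}\,h_j^T\big)_{j=1}^N\in\RR^{N\times m}.
\end{align}
The map $\phi$ is $1$-Lipschitz, $J$ is its Jacobian, and $\norm{J(w)}_F\leq1$.
If the values of a random neuron lie close to a fixed subspace, then so do its derivatives, whatever the $h_j$ are.

\begin{lemma}\label{lem:noise}
    Let $P$ be a fixed orthogonal projection in $\RR^N$, let $0<\eps\leq1/2$, and let $w\sim\cN(0,I_m)$. Then
    \begin{align}
        \PP\big(\norm{P\phi(w)}\leq\eps^{15}\ \text{ and }\ \norm{PJ(w)}_F\geq\eps^2\big)\leq3\eps .
    \end{align}
\end{lemma}
\begin{proof}
    Let $A\subseteq\RR^m$ be the set in question.
    Put $\zeta=\eps^{11}$ and $w'=\sqrt{1-\zeta^2}\,w+\zeta g$, where $g$ is an independent copy of $w$.
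    Since $w$ and $w'$ are positively correlated, they are conditionally i.i.d.\ given a third Gaussian vector.
    By Jensen's inequality, $\PP(w\in A)^2\leq\PP(w,w'\in A)$.

    Write $\phi(w')=\sqrt{1-\zeta^2}\,\phi(w)+\zeta J(w)g+e$.
    For real $u,v$ we have $|\sigma(u+v)-\sigma(u)-\ind\{u>0\}v|\leq|v|\,\ind\{|u|\leq|v|\}$.
    So, for independent standard Gaussians $g_1,g_2$,
    \begin{align*}
        \E\norm{e}^2\leq\zeta^2\,\E\Big[g_2^2\,\ind\big\{\sqrt{1-\zeta^2}\,|g_1|\leq\zeta|g_2|\big\}\Big]\leq2\zeta^3,
    \end{align*}
    and $\PP(\norm e>\eps^{15})\leq2\eps^3$.
    If $w,w'\in A$ and $\norm e\leq\eps^{15}$, then $\norm{PJ(w)g}\leq3\eps^4\leq3\eps^2\norm{PJ(w)}_F$.
    For any matrix $M\neq0$ and any $u>0$,
    \begin{align*}
        \PP\big(\norm{Mg}\leq u\norm M_F\big)\leq\exp(1/2)\,\E\exp\Big(-\frac{\norm{Mg}^2}{2u^2\norm M_F^2}\Big)\leq\frac{\exp(1/2)}{\sqrt{1+u^{-2}}}\leq\frac53\,u .
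    \end{align*}
    Applying this conditionally on $w$ gives $\PP(w\in A)^2\leq2\eps^3+5\eps^2\leq9\eps^2$.
\end{proof}

We now put the network in the form \eqref{eq:phi}. Let
\begin{align}
    \cB=\{\theta:\norm{\theta-\theta_0}\leq\log^2N\},\qquad\bar f(\theta)=f(\theta)/\sqrt N .
\end{align}
Let $w_r$ be $\sqrt{m/2}$ times the $r$-th column of the \emph{initial} matrix $W_{L-1}$, so that $w_1,\dots,w_n$ are i.i.d.\ $\cN(0,I_m)$.
With high probability, the initialization satisfies
\begin{align}\label{eq:init}
    \norm{W_l}\leq\log N\quad(l\leq L-2),\qquad\max_r\norm{w_r}\leq\sqrt m+\log N,\qquad\norm{W_L}^2\leq3 .
\end{align}
We condition on initial values of $W_1,\dots,W_{L-2}$ which obey the first bound.
On $\cB$ we then have $\norm{f_{L-2}(x_j)}\leq\Lambda\sqrt m$, where $\Lambda=2(2\log^2N)^{L-2}$.
The vectors $f_{L-2}(x_j)/(\Lambda\sqrt m)$ have norm at most $1$ and are $L$-Lipschitz functions of $(W_1,\dots,W_{L-2})$.

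Fix an $(N^{-10}/L)$-net $\Theta$ of the values which $(W_1,\dots,W_{L-2})$ takes on $\cB$, and an $N^{-10}$-net $\cV$ of the ball of radius $N$ in $\RR^m$.
They can be chosen with $\log|\Theta|\leq Cm^2\log N$ and $\log|\cV|\leq Cm\log N$.
Each point of $\Theta$ defines vectors $h_j=f_{L-2}(x_j)/(\Lambda\sqrt m)$, and hence maps $\phi$ and $J$.
Given $\theta\in\cB$, round its first $L-2$ matrices to $\Theta$, round $\sqrt{m/2}\,(W_{L-1})_{:r}$ to a point $v_r\in\cV$, and put $a=\sqrt2\,\Lambda W_L$.
Under \eqref{eq:init}, uniformly on $\cB$,
\begin{align}\label{eq:form}
    \Big\|\bar f(\theta)-\sum_ra_r\phi(v_r)\Big\|\leq N^{-5},\qquad\norm a\leq N^{o(1)},\qquad\sum_r\norm{v_r-w_r}^2\leq mN^{o(1)} .
\end{align}
The narrow layers can change completely inside $\cB$. This is why the lemmas above assume nothing about the geometry of the $h_j$.

Let $k=\lceil N^{1/7}\rceil$.
A \emph{pattern} $\omega$ is a point of $\Theta$ together with a list of at most $3k$ points of $\cV$.
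Since $m\leq N^{1/20}$, there are at most $\exp(N^{1/5})$ patterns.
For a pattern $\omega$, we define
\begin{align}
    U_\omega=\Span\{\phi(v):v\text{ in the list}\},\qquad\phi_r=\phi(w_r)\,\ind\{\norm{\phi(w_r)}\leq\log N\}.
\end{align}

Theorem \ref{thm:main} will be deduced from the next two theorems, in which $m$, $n$ and the inputs are as in its first two sentences.
The first one describes the outputs on $\cB$, and shows that the flow erases the output without leaving $\cB$.

\begin{theorem}[Forward Pass]\label{thm:forward}
    With high probability, both of the following hold.
    \begin{enumerate}
        \item Every $\theta\in\cB$ has a pattern $\omega$, whose point of $\Theta$ is the rounding used in \eqref{eq:form}, such that
        \begin{align}\label{eq:pattern}
            \dist\Big(\bar f(\theta)-\sum_ra_r\phi_r,\ U_\omega\Big)\leq N^{-1/25}.
        \end{align}
        \item Let $y\in[-1,1]^N$ and $\nu\in[1/N,N]$ be such that $\inner{y,f}-\frac12\norm f^2\leq\nu$ on $\cB$.
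        Then every gradient flow stays in $\cB$ for $t\leq1/\nu$, and $\norm{f(\theta_t)}^2\leq5\nu$ for some $t\leq1/\nu$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    \begin{enumerate}
        \item Fix a point of $\Theta$. The function $\norm{\phi(w)}$ is $1$-Lipschitz and has mean at most $1$, so it exceeds $\log N$ with probability at most $N^{-2}$.
        Thus $k$ or more neurons have $\phi_r\neq\phi(w_r)$ with probability at most $N^{-k}$.
        As $m^2=o(k)$, with high probability this happens at no point of $\Theta$.

        Let $v_r^0\in\cV$ be the rounding of $w_r$, and let $u_r=a_r(\phi(v_r)-\phi(v_r^0))$. Up to an error $2N^{-5}$,
        \begin{align*}
            \bar f(\theta)-\sum_ra_r\phi_r=\sum_ru_r+\sum_{r:\,\phi_r\neq\phi(w_r)}a_r\phi(v_r^0).
        \end{align*}
        By \eqref{eq:form}, $\sum_r\norm{u_r}\leq\sqrt m\,N^{o(1)}$.
        By Lemma \ref{lem:maurey}, the first sum is within $N^{1/40-1/14+o(1)}=o(N^{-1/25})$ of the span of $2k$ vectors $\phi(v)$, $v\in\cV$.
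        The second sum needs at most $k$ more.

        \item Consider times up to $1/\nu$ and up to the first exit from $\cB$. Let
        \begin{align*}
            E(t)=\tfrac12\norm{f(\theta_t)}^2-\inner{y,f(\theta_t)}+\nu\geq0 .
        \end{align*}
        It differs from $\Phi(\theta_t)$ by a constant, so $\dot E=-\|\dot\theta_t\|^2$ by \eqref{eq:energy}.
        As in \cite{DuHuLee}, linearity of $f$ in $W_L$ gives
        \begin{align*}
            \frac{d}{dt}\norm{W_L}^2=-2\inner{f-y,f}=2\nu-2E-\norm f^2 .
        \end{align*}
        Integrating and using \eqref{eq:init},
        \begin{align}\label{eq:integral}
            \int_0^t\big(2E+\norm f^2\big)\leq3+2\nu t\leq5 .
        \end{align}
        Since $E$ is nonincreasing, $tE(t)\leq3$.
        By Cauchy--Schwarz, the path has length at most $\sqrt{tE(t)}\leq2$ on each interval $[t,2t]$.
        Also $\Phi(\theta_0)\leq N^3$ by \eqref{eq:init}, so its length on $[0,N^{-3}]$ is at most $1$.
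        The total length is therefore at most $C\log N$, and no exit occurs before time $1/\nu$.
        The last claim is \eqref{eq:integral} at $t=1/\nu$.\qedhere
    \end{enumerate}
\end{proof}

The second theorem is the core of the argument: inside $\cB$, a small output forces small derivatives.
For a pattern $\omega$, let $V_\omega$ be spanned by the top $\lceil\alpha N/4\rceil$ eigenvectors of $\E\phi(w)\phi(w)^T$, where $w\sim\cN(0,I_m)$.
Let $P_\omega$ be the orthogonal projection with kernel
\begin{align}\label{eq:kernel}
    U_\omega+V_\omega+\Span\{\phi(w_r):r\in[n]\},\qquad\text{of dimension at most }n+\alpha N/4+o(N).
\end{align}
To account for changes of activation, put $\tau=N^{-1/3}$ and define $\kappa(w)\geq0$ by
\begin{align}
    \kappa(w)^2=\frac1N\sum_{j=1}^N\norm{h_j}^2\,\ind\{|\inner{w,h_j}|\leq2\tau\}.
\end{align}

\begin{theorem}[Backward Pass]\label{thm:backward}
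    Fix $\eps\in[N^{-1/2000},N^{-\alpha/200}]$.
    With high probability, the following holds for every $\theta\in\cB$ with $\|\bar f(\theta)\|\leq\eps^{66}$, where $\omega$ is its pattern from Theorem \ref{thm:forward}.
    There is a set $S$ of at most $8\eps n$ neurons such that, for all $r\notin S$,
    \begin{align}\label{eq:backward}
        \norm{v_r-w_r}\leq\tau\qquad\text{and}\qquad|a_r|\big(\norm{P_\omega J(w_r)}_F+\kappa(w_r)\big)\leq\frac{2\eps}{\sqrt n}.
    \end{align}
\end{theorem}
\begin{proof}
    Let $Q=\lceil\eps^{-66}\rceil$, and split $[n]$ into $Q$ blocks with sizes between $n/(2Q)$ and $2n/Q$.
    Since $n\geq N^{0.95}$ and $Q\leq N^{0.04}$, each block has at least $N^{0.9}$ elements.
    We isolate a block by projecting away all other columns, a device borrowed from Rudelson and Vershynin \cite{RV}.
    For a pattern $\omega$ and a block $B$, let $P_B$ be the orthogonal projection with kernel $U_\omega+V_\omega+\Span\{\phi(w_s):s\notin B\}$.
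    Let $X_r=P_B\phi_r$ for $r\in B$.

    Condition on the neurons outside $B$, so that $P_B$ is fixed.
    The matrix $\E\phi(w)\phi(w)^T$ has trace at most $1$, so its eigenvalues on $V_\omega^\perp$ are at most $4/(\alpha N)$.
    Hence Lemma \ref{lem:coef} applies to $(X_r)_{r\in B}$.
    Call $r\in B$ \emph{irregular} if $\kappa(w_r)>\eps^2$, or if both $\norm{P_B\phi(w_r)}\leq\eps^{15}$ and $\norm{P_BJ(w_r)}_F\geq\eps^2$.
    Since $\E\kappa(w)^2\leq2\tau\leq\eps^5$, Markov's inequality and Lemma \ref{lem:noise} show that each $r\in B$ is irregular with probability at most $4\eps$, independently.
    By Hoeffding's inequality, more than $5\eps|B|$ of them are irregular with probability at most $\exp(-2\eps^2|B|)$.

    Both failure probabilities are at most $\exp(-N^{1/4})$, and there are at most $Q\exp(N^{1/5})$ pairs $(\omega,B)$.
    So with high probability both conclusions hold for all patterns and blocks, together with \eqref{eq:form} and \eqref{eq:pattern}.
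    The rest is deterministic.

    Take $\theta$ and $\omega$ as in the statement. By \eqref{eq:pattern}, each block satisfies
    \begin{align*}
        \Big\|\sum_{r\in B}a_rX_r\Big\|=\Big\|P_B\sum_{r=1}^na_r\phi_r\Big\|\leq\eps^{66}+N^{-1/25}\leq2\eps^{66}.
    \end{align*}
    Summing Lemma \ref{lem:coef} over the blocks, and using Cauchy--Schwarz and $n\leq N$, we obtain
    \begin{align}\label{eq:l1}
        \sum_{r=1}^n|a_r|\norm{X_r}^2\leq C\sqrt n\,\log N\left(\sqrt Q\,\eps^{66}+\frac{\norm a}{\sqrt Q}\right)\leq\sqrt n\,\eps^{32}.
    \end{align}
    Here the factors $N^{o(1)}$ were absorbed into one power of $\eps$.
    Let $S$ consist of the irregular neurons and of three further classes, each of size at most $\eps n$:
    \begin{itemize}
        \item those with $\phi_r\neq\phi(w_r)$ or $\norm{v_r-w_r}>\tau$, of which there are at most $k+mN^{2/3+o(1)}$;
        \item those with $|a_r|>1/(\eps\sqrt n)$, of which there are at most $\eps^2n\norm a^2$;
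        \item those with $|a_r|\norm{X_r}^2>\eps^{31}/\sqrt n$, which are counted by \eqref{eq:l1}.
    \end{itemize}
    Let $r\notin S$ lie in the block $B$. Then $|a_r|\kappa(w_r)\leq\eps/\sqrt n$.
    If $\norm{P_BJ(w_r)}_F<\eps^2$, then likewise $|a_r|\norm{P_BJ(w_r)}_F\leq\eps/\sqrt n$.
    Otherwise $\norm{X_r}>\eps^{15}$, so $|a_r|\leq\eps/\sqrt n$, and the same bound holds because $\norm{J(w_r)}_F\leq1$.
    Since $P_\omega=P_\omega P_B$, this proves \eqref{eq:backward}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    Fix an initialization for which \eqref{eq:form} and Theorems \ref{thm:forward} and \ref{thm:backward} hold, with $\eps$ as chosen below.
    Only $\xi$ remains random.
    For a fixed orthogonal projection $\Pi$ of rank $q$, the Hanson--Wright inequality \cite[Theorem 6.2.1]{Vershynin} gives
    \begin{align}\label{eq:HW}
        \PP\big(\big|\norm{\Pi\xi}^2-q\big|\geq z\big)\leq2\exp\big(-c\min(z^2/q,z)\big).
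    \end{align}
    \begin{enumerate}
        \item Take $\eps=N^{-1/2000}=N^{-5\gamma}$ and write $s=(NT)^{-1/2}$, so that $y=s\xi$.
        We always have $\inner{y,f}-\frac12\norm f^2\leq\frac12\norm y^2\leq1/T$, so $\theta_T\in\cB$ by Theorem \ref{thm:forward}.
        We show that with high probability $\Phi\geq\alpha/(32T)$ on all of $\cB$.

        Consider the subspaces of the form
        \begin{align}\label{eq:family}
            \ker P_\omega+\Span\{\phi(v):v\in\cV'\},\qquad\cV'\subseteq\cV,\quad|\cV'|\leq10\eps N .
        \end{align}
        They do not depend on $\xi$, and by \eqref{eq:kernel} each has codimension at least $\alpha N/2$.
        Their number is at most $\exp(N^{1/5}+C\eps Nm\log N)=e^{o(N)}$.
        By \eqref{eq:HW}, with high probability $\xi/\sqrt N$ is at distance at least $\sqrt\alpha/2$ from all of them.

        Suppose that $\theta\in\cB$ has $\Phi(\theta)<\alpha/(32T)$, that is,
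        \begin{align}\label{eq:fit}
            \big\|\bar f(\theta)-s\xi/\sqrt N\big\|<s\sqrt\alpha/4 .
        \end{align}
        Then $\|\bar f(\theta)\|\leq2s\leq\eps^{66}$, so Theorem \ref{thm:backward} applies.
        For $r\notin S$, the activation at $h_j$ can differ between $w_r$ and $v_r$ only if $|\inner{w_r,h_j}|\leq\tau$. Therefore
        \begin{align*}
            \norm{\phi(v_r)-\phi(w_r)-J(w_r)(v_r-w_r)}\leq\kappa(w_r)\norm{v_r-w_r}.
        \end{align*}
        As $P_\omega\phi(w_r)=0$, it follows from \eqref{eq:backward} and \eqref{eq:form} that
        \begin{align*}
            \sum_{r\notin S}\norm{a_rP_\omega\phi(v_r)}\leq\frac{2\eps}{\sqrt n}\sum_r\norm{v_r-w_r}\leq\eps\sqrt m\,N^{o(1)}.
        \end{align*}
        Apply Lemma \ref{lem:maurey} to these vectors with $\lceil\eps N\rceil$ terms.
        The error is at most $\sqrt{\eps m/N}\,N^{o(1)}\leq N^{-1/2-2\gamma+o(1)}=o(s)$.
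        Let $\cV'$ consist of the selected $v_r$ and of all $v_r$ with $r\in S$.
        Then $\bar f(\theta)$ is within $o(s)$ of the subspace \eqref{eq:family}.
        By \eqref{eq:fit}, $\xi/\sqrt N$ is within $\sqrt\alpha/4+o(1)$ of it, a contradiction.

        \item Take $\eps=m^{-1/200}$.
        Each subspace $U_\omega+\Span\{\phi_r:r\in[n]\}$ has dimension at most $2n$.
        By \eqref{eq:HW} and a union bound over patterns, with high probability the projection of $\xi$ onto each of them has squared norm at most $4n$.
        By \eqref{eq:pattern}, on $\cB$ we then have
        \begin{align*}
            \frac1N\Big(\inner{\xi,f}-\frac12\norm f^2\Big)
            \leq2\sqrt{\frac nN}\,\|\bar f\|-\frac12\|\bar f\|^2+N^{-1/25}
            \leq\frac{2n}N+N^{-1/25}\leq m^{-3/4}.
        \end{align*}
        Apply Theorem \ref{thm:forward} with $\nu=Nm^{-3/4}$.
        It gives a time $t\leq m/N$ with $\theta_t\in\cB$ and $\|\bar f(\theta_t)\|\leq\sqrt5\,m^{-3/8}\leq\eps^{66}$.
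        At this time $\Phi(\theta_t)\geq N/2-\nu$, and Theorem \ref{thm:backward} applies to $\theta_t$.

        Let $Z$ be the space of vectors in the range of $P_\omega$ which are orthogonal to the derivatives of $f$ with respect to $W_1,\dots,W_{L-2}$, to $W_L$, and to the columns $r\in S$ of $W_{L-1}$.
        These are at most $Lm^2+n+8\eps nm=o(N)$ conditions, so $\dim Z\geq N/2$ by \eqref{eq:kernel}.
        For $r\notin S$, the derivative of $f$ with respect to the $r$-th column of $W_{L-1}$ is $\sqrt{mN/2}\,a_r\tilde J_r$.
        Here $\tilde J_r$ is the matrix in \eqref{eq:phi} formed from the unrounded weights at time $t$, with any choice of $\sigma'(0)$.
        Its pre-activations are within $2\tau$ of $\inner{w_r,h_j}$, so $\|\tilde J_r-J(w_r)\|_F\leq\kappa(w_r)+N^{-10}$.
        By \eqref{eq:backward}, the compression of $K(\theta_t)$ to $Z$ has trace at most
        \begin{align*}
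            \frac{mN}2\sum_{r\notin S}a_r^2\,\|P_\omega\tilde J_r\|_F^2\leq\frac92\,mN\eps^2 .
        \end{align*}
        Dividing by $\dim Z$ gives $\lambda(\theta_t)\leq9m\eps^2=9m^{0.99}$.\qedhere
    \end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
    The ingredients are those of \cite{Oymak,NMM,MontanariZhong,Bombari}.
    We use the matrix Chernoff bound \cite{Tropp}: if independent positive semidefinite $N\times N$ matrices have norm at most $R$, and the mean of their sum is at least $\mu I$, then their sum is at least $\mu I/2$ except with probability $Ne^{-\mu/(8R)}$.

    Let $H\in\RR^{N\times m}$ have rows $H_j=f_{L-2}(x_j)$, and let $\rho_{ij}$ be the cosine of the angle between $H_i$ and $H_j$.
    For standard Gaussians $u,v$ with correlation $\rho$, one has \cite{ChoSaul}
    \begin{align}\label{eq:arccos}
        \PP(u,v>0)=\frac14+\frac{\arcsin\rho}{2\pi},\qquad
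        2\,\E\sigma(u)\sigma(v)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}.
    \end{align}
    The second function is continuous and maps $[-1,1)$ into $[0,1)$.
    Since $m\geq\log^4N$, Bernstein's inequality, applied to each pair of inputs layer by layer, shows that with high probability the initialization satisfies
    \begin{align}\label{eq:angles}
        cm\leq\norm{H_j}^2\leq Cm,\qquad|\rho_{ij}|\leq1-c\quad(i\neq j).
    \end{align}
    Moreover $\norm{W_l}\leq3$ for $l\leq L-2$ with high probability.
    Under \eqref{eq:angles}, Gershgorin's theorem gives $(\rho_{ij}^q)_{ij}\succeq I/2$ for $q\geq C\log N$.
    The two functions in \eqref{eq:arccos} have nonnegative Taylor coefficients, of order $q^{-3/2}$ for odd $q$ and $q^{-5/2}$ for even $q$ respectively.
    Applied entrywise to $(\rho_{ij})$, they therefore give matrices
    \begin{align*}
        \Gamma_0\succeq c(\log N)^{-1/2}I,\qquad\Gamma_1\succeq c(\log N)^{-3/2}I .
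    \end{align*}
    \begin{enumerate}
        \item Given the weights, $x\mapsto f_{L-2}(x)$ is $C$-Lipschitz. Let $\Pi$ be the projection orthogonal to its mean.
        By Gaussian concentration, the rows of $H\Pi$ are independent, centered and $C$-subgaussian.
        So with high probability $\norm{H\Pi}^2\leq CN$, and all their norms are within $C\sqrt{\log N}$ of a common value.
        This value is at least $c\sqrt m$, because by \eqref{eq:angles} $H_1$ and $H_2$ cannot both be nearly parallel to the mean.
        Thus $G=H\Pi H^T$ satisfies $\norm G\leq CN$ and $G_{jj}\geq cm$.

        Let $D_r$ be the diagonal matrix with entries $\ind\{\inner{w_r,H_j}>0\}$.
        With high probability, the set $I=\{r:(W_L)_r^2\geq1/n\}$ has at least $n/3$ elements.
        Keeping only the derivatives with respect to $W_{L-1}$ gives $K(\theta_0)\succeq\frac1n\sum_{r\in I}D_rGD_r$.
        Each term has norm at most $CN/n$.
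        The mean of $D_rGD_r$ over $w_r$ is the entrywise product of $G$ and $\Gamma_0$, which is at least $cm(\log N)^{-1/2}$ times the identity by Schur's product theorem.
        The matrix Chernoff bound gives the claim.

        \item After adjusting constants, \eqref{eq:angles} holds on a ball of small constant radius around $\theta_0$.
        Put $\mu=n(\log N)^{-3/2}$, and fix a value of $(W_1,\dots,W_{L-2})$ from this ball.
        For the initial $W_{L-1}$, the Gram matrix $\sigma(HW_{L-1})\sigma(HW_{L-1})^T$ is a sum of $n$ independent terms, and its mean is at least $c\mu I$ by the bound on $\Gamma_1$.
        Drop the columns of $W_{L-1}$ with norm above $2$.
        By homogeneity this multiplies the mean by $1-o(1)$, and each remaining term has norm at most $CNm$.
        So the Gram matrix is at least $c\mu I$, except with probability $N\exp(-cm^3(\log N)^{-3/2})$.

        This allows a union bound over an $N^{-10}$-net, of size $\exp(Cm^2\log N)$, for the first $L-2$ layers.
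        Rounding to the net changes $\sigma(HW_{L-1})$ by $o(\sqrt\mu)$ in norm, and moving $W_{L-1}$ within the ball changes it by at most $C\sqrt{Nm}=o(\sqrt\mu)$.
        Hence $\|\dot\theta_t\|^2\geq\|\dot W_L\|^2\geq c\mu\,\Phi(\theta_t)$ while the flow is in the ball.
        By \eqref{eq:energy}, during that time $\Phi(\theta_t)\leq e^{-c\mu t}\Phi(\theta_0)$, and the path has length at most $C\sqrt{\Phi(\theta_0)/\mu}$.
        The second moment computation of \cite{NguyenInit} gives $\E f_L(x_j)^2=2$, so with high probability $\Phi(\theta_0)\leq N\log N$ for all $y\in[-1,1]^N$.
        The length is then $o(1)$ and the flow never leaves the ball. Finally, $c\mu\geq N$.\qedhere
    \end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AllenZhu}
Z.~Allen-Zhu, Y.~Li, and Z.~Song.
A convergence theory for deep learning via over-parameterization.
In \emph{ICML}, 2019.

\bibitem{BoltePauwels}
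J.~Bolte and E.~Pauwels.
Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning.
\emph{Mathematical Programming}, 188, 2021.

\bibitem{Bombari}
S.~Bombari, M.~H. Amani, and M.~Mondelli.
Memorization and optimization in deep neural networks with minimum over-parameterization.
In \emph{NeurIPS}, 2022. arXiv:2205.10217.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{BT}
J.~Bourgain and L.~Tzafriri.
Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis.
\emph{Israel Journal of Mathematics}, 57, 1987.

\bibitem{Chizat}
L.~Chizat, E.~Oyallon, and F.~Bach.
On lazy training in differentiable programming.
In \emph{NeurIPS}, 2019.

\bibitem{ChoSaul}
Y.~Cho and L.~Saul.
Kernel methods for deep learning.
In \emph{NIPS}, 2009.

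\bibitem{DuHuLee}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In \emph{NeurIPS}, 2018.

\bibitem{Du}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
In \emph{ICLR}, 2019.

\bibitem{He}
K.~He, X.~Zhang, S.~Ren, and J.~Sun.
Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification.
In \emph{ICCV}, 2015.

\bibitem{Jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{NeurIPS}, 2018.

\bibitem{MontanariZhong}
A.~Montanari and Y.~Zhong.
The interpolation phase transition in neural networks: Memorization and generalization under lazy training.
\emph{Annals of Statistics}, 50, 2022.

\bibitem{NguyenInit}
Q.~Nguyen.
A fully rigorous proof of the derivation of Xavier and He's initialization for deep ReLU networks.
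arXiv preprint, 2021.

\bibitem{NguyenLinear}
Q.~Nguyen.
On the proof of global convergence of gradient descent for deep ReLU networks with linear widths.
In \emph{ICML}, 2021. arXiv:2101.09612.

\bibitem{NMM}
Q.~Nguyen, M.~Mondelli, and G.~Mont\'ufar.
Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks.
In \emph{ICML}, 2021. arXiv:2012.11654.

\bibitem{Oymak}
S.~Oymak and M.~Soltanolkotabi.
Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem{Razborov}
A.~Razborov.
Improved convergence guarantees for shallow neural networks.
arXiv:2212.02323, 2022.

\bibitem{RV}
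M.~Rudelson and R.~Vershynin.
Smallest singular value of a random rectangular matrix.
\emph{Communications on Pure and Applied Mathematics}, 62, 2009.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
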